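# Minimax limits of tests for large dimensional covariance structure under moment and kurtosis assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang's correction of Rao's score test assumes four moments, takes the excess kurtosis $\beta$ as an input, and is intended for use even when $p\gg n$. This paper determines the limits of testing under such assumptions. The model is $x=\mu+\Sigma^{1/2}\xi$, where $\xi$ has real i.i.d. entries of unknown law and $\Sigma$ has bounded spectral norm. Separation is measured by $\|\Sigma-I\|_F^2$. If the $r$th moment, $r>2$, is bounded by a large enough constant, the minimax separation has order $p/n+p(np)^{4/r-2}$. Hence for $p\asymp n$ the Gaussian rate $p/n$ needs exactly $8/3$ moments. If $r\ge4$ and $\beta\in(-2,\infty)\setminus\{0\}$ is known, the order is $p\min\{n^{-1},(np)^{-\gamma}\}$, where $\gamma=\min(1/2,1-4/r)$. With eight moments and $p\gg n$ this is the square root of the Gaussian rate, and no orthogonally invariant test attains it. For $r>8$, $p/n\to\infty$ and alternatives close to $I$ in spectral norm, we also find the exact asymptotic maximin power at laws having a Gaussian component.

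## 1. Introduction

Many data sets have far more variables than observations, and their distributions are often far from normal. Tests of covariance structure are therefore usually justified by moment conditions, in the model
$$x_i=\mu+\Sigma^{1/2}\xi_i,\qquad i=1,\dots,n. \tag{1}$$
Here $\mu\in\mathbb R^p$ is unknown and $\Sigma^{1/2}$ is the positive semidefinite root. The matrix $\Xi=(\xi_1,\dots,\xi_n)$ has real i.i.d. entries whose law $F$ has mean 0 and variance 1. The hypothesis is
$$H_0:\Sigma=I\quad\text{against}\quad H_1:\Sigma\ne I. \tag{2}$$
A general null matrix $\Sigma_0$ is covered when (1) is assumed for $\Sigma_0^{-1/2}x_i$.

The classical criterion of Nagao [17] was adapted to growing dimension by Ledoit and Wolf [15]. Bai et al. [1] corrected the likelihood ratio test using the central limit theorem of [2], and Chen et al. [8] proposed a U-statistic under eight moments. Jiang [13] then corrected Rao's score statistic. That test needs only four moments, allows $p>n$, and uses $\beta=\mathrm E\xi^4-3$ in its centering and scaling. Later limit theorems cover ultra high dimension [19, 22] and correlation statistics with heavy tails [7].

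The optimality theory for (2) is mainly Gaussian. Cai and Ma [6] showed that the critical size of $\|\Sigma-I\|_F^2$ is $p/n$, with a lower bound for bounded $p/n$. Butucea and Zgheib [5] found sharp constants on ellipsoids. Hansen, Ploberger and Tong [12] obtained the Gaussian power envelope for a Gaussian orthogonal ensemble (GOE) prior when $p\asymp n$, together with null validity under slightly more than four moments. In spiked models, a known non-Gaussian noise density lowers detection thresholds by constant factors [14, 18]. These works do not determine how the minimax rate depends on the number of moments or on knowledge of $\beta$.

We answer both questions for all $n\ge4$ and $p\ge1$, for alternatives of bounded spectral norm. First, four moments are more than the rate $p/n$ requires: when $p\asymp n$, the threshold is $8/3$. Second, under the assumptions of [13], namely four moments and a known $\beta>-2$, the rate $p/n$ cannot be improved uniformly. Third, any higher moment changes this conclusion if $\beta\neq0$ and $p$ is large enough. With eight moments and $p\ge n$, the rate becomes $\sqrt{p/n}$. This gain is unavailable to orthogonally invariant tests, which include those of [1, 6, 8, 13, 15].

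The gain comes from the fact that mixing independent variables shrinks their excess kurtosis. This fact is basic to independent component analysis [9], and Liu, Wang and Lopes [16] use the corresponding moment identity to check the fit of model (1). Our lower bounds use a GOE prior, as [12] does. The main new tool is a total variation bound showing that a small GOE perturbation acts on non-Gaussian data like independent additive noise.

Section 2 gives the framework and three lemmas. Section 3 introduces the statistics and proves their optimality. Section 4 compares them with invariant tests, and Section 5 concludes. The lemmas and some calculations are proved in the Appendix.

## 2. Preliminary

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the spectral, Frobenius and Euclidean norms. The off-diagonal part of a matrix $B$ is $B^o$, and $g$ denotes a standard normal variable. Constants in $\lesssim$ do not depend on $n,p,\mu,\Sigma$, or on the member $F$ of the class considered.

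### 2.1 Minimax rates

Fix $K>1$ and $M>1$, and let $\beta(F)=\mathrm E\xi^4-3$. Among laws with mean 0 and variance 1, define
$$\mathcal F_r=\{F:\mathrm E|\xi|^r\le M\},\qquad \mathcal F_r(\beta,h)=\{F\in\mathcal F_r:|\beta(F)-\beta|\le h\}.$$
The second class is used for $r\ge4$ and $0\le h\le1$. The alternatives are
$$\Theta(t)=\{\Sigma\succeq0:\ \|\Sigma\|\le K,\ \|\Sigma-I\|_F^2\ge t\}.$$

**Definition 2.1.** For a class $\mathcal F$, let
$$\mathcal R(t)=\inf_\phi\Big\{\sup_{\mu,\,F\in\mathcal F}\mathrm E_{\mu,I,F}\,\phi+\sup_{\mu,\,F\in\mathcal F,\,\Sigma\in\Theta(t)}\mathrm E_{\mu,\Sigma,F}(1-\phi)\Big\},$$
where an empty supremum is 0. We call $\rho$ the *minimax rate* if, for each $\alpha\in(0,1)$, there are $c,C>0$ such that
$$\mathcal R(C\rho)\le\alpha\quad\text{and}\quad\mathcal R(c\rho)\ge1-\alpha\qquad\text{for all }n\ge4,\ p\ge1.$$
The constants may depend only on $\alpha,r,M,K,\beta$.

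### 2.2 Random mixing and additive noise

We say that $F$ has a *Gaussian component* $b>0$ if it is the law of $\eta+bg$, with $\eta$ and $g$ independent.

**Lemma 2.1.** *Let $F$ have a Gaussian component $b$ and fourth moment $\mu_4<\infty$. Let $\sigma>0$ and $0<\delta\le1/2$. There is a random symmetric matrix $W$, independent of $\Xi$, with $\|W\|\le\delta$ and*
$$\mathrm{TV}\big((I+W)\Xi,\ \Xi+\sigma Z\big)\le C_0\sqrt{\mu_4}\,b^{-2}n\sigma^2+3\sigma/\delta, \tag{3}$$
$$\mathrm{TV}\big(\Xi'(I+W)\Xi,\ \Xi'\Xi\big)\le C_0\sqrt{\mu_4}\,b^{-2}n\sigma^2. \tag{4}$$
*Here $Z$ is an independent standard Gaussian matrix and $C_0$ is absolute. Outside an event of probability at most $3\sigma/\delta$,*
$$\|W\|_F^2=(p+1)\sigma^2\chi^2_N/N,\qquad N=p(p+1)/2. \tag{5}$$

The proof is in Appendix A.1. Since (3) does not depend on $p$, it reduces lower bounds to a univariate problem. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

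**Corollary 2.1.** *Let $F_0,F_1\in\mathcal F$, with $F_1$ as in Lemma 2.1. Let $F_1^\sigma$ be the law of $(\xi+\sigma g)/\sqrt{1+\sigma^2}$ for $\xi\sim F_1$ independent of $g$. There is $c_0=c_0(\alpha,b,\mu_4,K)>0$ such that*
$$n\sigma^2\le c_0\quad\text{and}\quad np\,H^2(F_0,F_1^\sigma)\le c_0\qquad\Longrightarrow\qquad\mathcal R(c_0p\sigma^2)\ge1-\alpha.$$

*Proof.* Take $\delta=\min(1/2,\sqrt K-1)$ and $\Sigma=(I+W)^2/(1+\sigma^2)$. Then $\|\Sigma\|\le K$, and for $\sigma\le1$,
$$\|\Sigma-I\|_F\ge\|\Sigma^{1/2}-I\|_F\ge(\|W\|_F-\sqrt p\,\sigma^2/2)/\sqrt2.$$
Choose $u\in(0,1)$ with $\sup_N\mathrm P(\chi_N^2/N<u)\le\alpha/4$. For small $c_0\le u/8$, (5) gives $\Sigma\in\Theta(c_0p\sigma^2)$ with probability at least $1-\alpha/2$.

By (3) and $\mathrm{TV}(P^{\otimes np},Q^{\otimes np})^2\le npH^2(P,Q)$, the mixture law of $\Sigma^{1/2}\Xi$ is within $\alpha/2$ of $F_0^{\otimes np}$ when $c_0$ is small. Averaging the type II error over $\Sigma$ finishes the proof. ∎

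### 2.3 Moment and matrix inequalities

For independent centered variables $X_i$ we use
$$\mathrm E\Big|\sum X_i\Big|^s\le2\sum\mathrm E|X_i|^s\quad(1\le s\le2),\qquad \Big\|\sum X_i\Big\|_{L^s}^2\le C_s\sum\|X_i\|_{L^s}^2\quad(s\ge2). \tag{6}$$
The first bound is due to von Bahr and Esseen [3]. The second follows from the Marcinkiewicz–Zygmund inequality.

**Lemma 2.2.** *If $\zeta\in\mathbb R^p$ has i.i.d. centered entries and $B$ is a $p\times p$ matrix, then $\operatorname{Var}\sum_k(B\zeta)_k^4\le C\|B\|^8p\,\mathrm E\zeta_1^8$, with $C$ absolute.*

From now on, $A=\Sigma^{1/2}$ and
$$d=\|\Sigma-I\|_F,\qquad d_0^2=\sum_k(\Sigma_{kk}-1)^2,\qquad R_k=\sum_{l\ne l'}A_{kl}^2A_{kl'}^2,\qquad R=\sum_kR_k.$$

**Lemma 2.3.** *Suppose $\|\Sigma\|\le K$.*

*(a) $\|A-I\|_F\le d$ and $R\le2Kd^2$.*

*(b) $d^2\lesssim d_0^2+R$, and $2\|\Sigma\|R\ge\|\Sigma^o\|_F^2\min_kA_{kk}^2$.*

*(c) If $0<\theta\le1/2$ and $\|\Sigma^o\|_F\le\theta d$, then $\|A^o\|_F\le3\sqrt\theta\,d$.*

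Both lemmas are proved in Appendix A.2.

## 3. The Testing Statistics and Their Optimality

To remove the mean, let $m=\lfloor n/4\rfloor$ and
$$y_i=(x_{2i}-x_{2i-1})/\sqrt2=A\zeta_i,\qquad i\le2m.$$
The entries of the $\zeta_i$ are i.i.d. and centered, with variance 1 and $r$th absolute moment at most $2^{r/2}M$. Divide the $y_i$ into two groups of size $m$. Let $S_1,S_2$ be the group averages of $y_iy_i'$. Let $u_1,u_2$ be the group averages of the vectors $(|y_{1i}|,\dots,|y_{pi}|)'$. With $\Pi=I-p^{-1}\mathbf 1\mathbf 1'$, define
$$T_1=\langle S_1^o,S_2^o\rangle,\qquad T_2=\langle\Pi u_1,\Pi u_2\rangle,\qquad T_3=(\operatorname{tr}S_1-p)^2/p.$$
These detect correlation, unequal variances and a common change of scale, respectively. The first is a split-sample, off-diagonal version of the statistics in [6, 8].

### 3.1 A moment bound alone

**Theorem 3.1.** *Let $r>2$ and $M>\mathrm E|g|^r$. The minimax rate over $\mathcal F_r$ is*
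$$\rho=\frac pn+p\,(np)^{4/r-2}.$$
*It is attained by rejecting when $\max(T_1,T_2,T_3)>C_1\rho$, for a suitable constant $C_1$.*

*Proof. Lower bound.* Corollary 2.1 with $F_0=F_1=N(0,1)$ and $\sigma^2=c_0/n$ recovers the Gaussian term $p/n$.

The second term matters only for $r<4$. It follows from a two-point argument familiar from heavy-tailed mean estimation [10]. For small $c>0$ put
$$L=(np)^{1/r},\qquad w=\frac c{np},\qquad s^2=\frac{1-wL^2}{1-w}.$$
Then $F_0=(1-w)N(0,s^2)+\frac w2(\delta_L+\delta_{-L})$ belongs to $\mathcal F_r$. The null sample with law $F_0$ is within total variation $npw=c$ of the Gaussian sample with $\Sigma=s^2I$. Since $L^2\ge2$, we have $1-s^2\ge wL^2/2$. Thus $d^2\ge c^2p(np)^{4/r-2}/4$.

*Upper bound.* For $r\ge4$ we have $\mathcal F_r\subset\mathcal F_4$ and $\rho\asymp p/n$, so assume $r\le4$. Let $a=(A_{kk})_k$ and $\lambda=\mathrm E|\zeta_{11}|$. Hölder's inequality gives $\lambda\gtrsim1$. Appendix A.3 shows that
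$$\mathrm E\big|T_1-\|\Sigma^o\|_F^2\big|\lesssim\rho+d\sqrt\rho+n^{4/r-2}d^2, \tag{7}$$
$$\mathrm E\big|T_2-\lambda^2|\Pi a|^2\big|\lesssim\rho+d\sqrt\rho+d\|A^o\|_F, \tag{8}$$
$$\mathrm E\big|\sqrt{T_3}-|\operatorname{tr}\Sigma-p|/\sqrt p\,\big|\lesssim\sqrt\rho. \tag{9}$$
By Markov's inequality, the size is at most $\alpha/2$ for large $C_1$.

Now let $d^2\ge C\rho$ with $C\ge1$. Since $d^2\le K^2p$, this forces $n\ge C/K^2$. Fix $0<\theta\le1/(144K)$ and use the decomposition
$$d^2=\|\Sigma^o\|_F^2+(\operatorname{tr}\Sigma-p)^2/p+|\Pi\operatorname{diag}\Sigma|^2.$$

*Case 1: $\|\Sigma^o\|_F\ge\theta d$.* By (7), $T_1\ge\theta^2d^2/2$ except with probability $\lesssim\theta^{-2}(C^{-1/2}+n^{4/r-2})$.

*Case 2: $|\operatorname{tr}\Sigma-p|/\sqrt p\ge d/2$.* By (9), $T_3\ge d^2/16$ except with probability $\lesssim C^{-1/2}$.

*Case 3: neither holds.* Then $|\Pi\operatorname{diag}\Sigma|\ge d/2$, and Lemma 2.3(c) gives $\|A^o\|_F\le3\sqrt\theta d$. From $\Sigma_{kk}=a_k^2+\sum_{l\ne k}A_{kl}^2\le K$ we obtain
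$$|\Pi\operatorname{diag}\Sigma|\le2\sqrt K|\Pi a|+\sqrt K\|A^o\|_F.$$
Hence $|\Pi a|\ge d/(8\sqrt K)$. By (8), $T_2\ge\lambda^2d^2/(128K)$ except with probability $\lesssim C^{-1/2}+\sqrt\theta$.

Choose $\theta$ small and then $C$ large. In each case the test rejects with probability at least $1-\alpha/2$. ∎

**Corollary 3.1.** *In the setting of Theorem 3.1, let $p\asymp n^\kappa$ with $\kappa\ge0$. The rate is of order $p/n$ if and only if $r\ge4(1+\kappa)/(1+2\kappa)$. For $p\asymp n$, the condition is $r\ge8/3$.*

### 3.2 Known kurtosis

Let $V_k$ be the average, over ordered quadruples of distinct indices, of
$$\tfrac12(x_{ki_1}-x_{ki_2})^4-\tfrac{6+\beta}4(x_{ki_1}-x_{ki_2})^2(x_{ki_3}-x_{ki_4})^2. \tag{10}$$
Define
$$V=\sum_kV_k,\qquad T_4=\sum_k(S_{1,kk}-1)(S_{2,kk}-1).$$
Neither statistic depends on $\mu$. The mean of $V_k$ is the fourth cumulant of $x_{k1}$ minus $\beta\Sigma_{kk}^2$. Therefore
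$$\mathrm EV_k=-\beta R_k+(\beta(F)-\beta)\sum_lA_{kl}^4. \tag{11}$$

A U-statistic of order four is an average of means of $m$ independent copies of its kernel [20, Ch. 5]. Also, the identity $12s^2t^2=(s+t)^4+(s-t)^4-2s^4-2t^4$ writes (10) as a combination of fourth powers of linear forms. Lemma 2.2 and (6) thus give, for bounded $\|A\|$ and any centered entry law,
$$\operatorname{Var}V\lesssim\frac pn\,\mathrm E\xi^8,\qquad\operatorname{Var}V_k\lesssim\frac1n\,\mathrm E\xi^8. \tag{12}$$

With four bounded moments, $\operatorname{Var}(\zeta_1'B\zeta_1)\lesssim\|B\|_F^2$. Taking $B=A\operatorname{diag}(v)A$ shows that the covariance matrix of $\operatorname{diag}S_j$ has spectral norm $\lesssim1/n$. Since $S_1$ and $S_2$ are independent,
$$\mathrm E|T_4-d_0^2|\lesssim d_0/\sqrt n+\sqrt p/n. \tag{13}$$

**Theorem 3.2.** *Let $r\ge4$, $\beta>-2$ and $\gamma=\min(1/2,1-4/r)$. Suppose $M\ge M_0(r,\beta)$ for a sufficiently large $M_0$. If $\beta\ne0$, the minimax rate over $\mathcal F_r(\beta,h)$ is, uniformly in $h\in[0,1]$,*
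$$\rho=p\,\min\Big\{\frac1n,\ h+(np)^{-\gamma}\Big\}.$$
*If $\beta=0$, the rate is $p/n$.*

*Proof.* Theorem 3.1 gives the upper bound $p/n$. Its Gaussian lower bound settles the case $\beta=0$, so assume $\beta\ne0$.

*Upper bound.* It remains to attain $\rho'=p\{h+(np)^{-\gamma}\}$, which is at least $\sqrt{p/n}$. We first show that
$$|V+\beta R|\le C_1\rho'\quad\text{with probability at least }1-\alpha/4. \tag{14}$$
For $r\ge8$, this follows from (11) and (12).

For $r<8$, replace each entry $\xi$ by $\xi\mathbf 1\{|\xi|\le L\}$, where $L=L_0(np)^{1/r}$ and $L_0\ge1$. The sample changes with probability at most $M/L_0^r$. Centering the new entries does not affect $V$. Their first four moments differ from the original ones by $O(L^{4-r})$, and their eighth moment is $O(L^{8-r})$. For the modified sample, therefore,
$$\mathrm E|V+\beta R|\lesssim ph+pL^{4-r}+(pL^{8-r}/n)^{1/2}.$$
The last two terms are constant multiples of $p(np)^{4/r-1}$. Taking $L_0$ and then $C_1$ large proves (14).

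After increasing $C_1$, (13) gives $|T_4-d_0^2|\le d_0^2/2+C_1\rho'$ with probability at least $1-\alpha/4$. Reject when $T_4+|V|>2C_1\rho'$. Under $H_0$ we have $d_0=R=0$, so the size is at most $\alpha/2$. Under the alternative, with probability at least $1-\alpha/2$,
$$T_4+|V|\ge d_0^2/2+|\beta|R-2C_1\rho'.$$
By Lemma 2.3(b), this exceeds the threshold once $d^2\ge C\rho'$ with $C$ large.

*Lower bound.* Choose $v\in(0,1)$ with $\beta>-2v^2$, and put $u=(3v^2+\beta)/v>v$. For small $e>0$, let $\nu$ be the symmetric law under which $\eta^2=u(1\pm e)$ with respective probabilities $v/\{2u(1\pm e)\}$, and $\eta=0$ otherwise. All three values of $\eta^2$ have positive probability. The law $\nu$ has variance $v$ and fourth cumulant $\beta$.

Choose even polynomials $P_0,P_2,P_4$ with $\int z^iP_j\,d\nu=\delta_{ij}$ for $i,j\in\{0,2,4\}$. With $L=(np)^{1/r}$, set
$$\nu_{x,w}=(1+xP_4-wP_0-wL^2P_2)\,\nu+\tfrac w2(\delta_L+\delta_{-L}).$$
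For $w\ge0$ and small $|x|$ and $wL^2$, this is a symmetric probability law. Its variance is $v$, its fourth cumulant is $\beta+x+wL^4$, and
$$H^2(\nu_{x,0},\nu)\lesssim x^2,\qquad H^2(\nu_{x,w},\nu_{x,0})\lesssim w+w^2L^4. \tag{15}$$

Given two such laws $\nu^0,\nu^1$, let
$$F_1=\nu^1*N(0,1-v),\qquad F_0=\{\nu^0*N(0,1-v)\}^\sigma,$$
in the notation of Corollary 2.1. Convolution and scaling do not increase Hellinger distance, so $H^2(F_0,F_1^\sigma)\le H^2(\nu^0,\nu^1)$.

Take $\sigma^2=c\min\{n^{-1},(np)^{-\gamma}\}$, $\Delta=\beta(2\sigma^2+\sigma^4)$ and $w=|\Delta|/L^4$. Make the following choices.

| Case | $\nu^1$ | $\nu^0$ |
|---|---|---|
| $r\ge8$ | $\nu$ | $\nu_{\Delta,0}$ |
| $r<8,\ \beta>0$ | $\nu$ | $\nu_{0,w}$ |
| $r<8,\ \beta<0$ | $\nu_{\Delta,w}$ | $\nu_{\Delta,0}$ |

In each row, $\nu^1$ and $\nu^0$ have fourth cumulants $\beta$ and $\beta(1+\sigma^2)^2$. Hence $\beta(F_1)=\beta(F_0)=\beta$.

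In the first row, $np\Delta^2\lesssim c^2$. In the other two, $npw=wL^r\lesssim c$ and $w^2L^4=w|\Delta|$. For small $c$, the laws are thus well defined and have $r$th absolute moments at most some $M_0(r,\beta)$. By (15), $npH^2(F_0,F_1^\sigma)\lesssim c$. Corollary 2.1 gives the lower bound $p\min\{n^{-1},(np)^{-\gamma}\}$.

If $h>0$, also take $\nu^0=\nu^1=\nu$ and $\sigma^2=c\min(n^{-1},h)$. Then $|\beta(F_0)-\beta|\le2|\beta|\sigma^2\le h$ and $F_0=F_1^\sigma$. This gives the lower bound $p\min(n^{-1},h)$. The larger of the two bounds is at least $\rho/2$. ∎

**Corollary 3.2.** *In the setting of Theorem 3.2, let $h=0$ and $\beta\ne0$.*

*(a) For $r=4$, the rate is $p/n$.*

*(b) For $p\asymp n^\kappa$, the rate is $o(p/n)$ if and only if $\kappa>1$ and $r>4+4/\kappa$.*

*(c) For $r\ge8$ and $p\ge n$, the rate is $\sqrt{p/n}$.*

Theorem 3.2 also shows how accurately $\beta$ must be known. Any improvement in order requires $h=o(1/n)$.

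### 3.3 The exact power in ultra high dimension

Write $\mu_j=\mathrm E\xi^j$, and let
$$\iota(z)=z^4-2\mu_4z^2-4\mu_3z,\qquad\tau^2(F)=\operatorname{Var}\iota(\xi).$$
Up to a constant, $\iota$ is the influence function of the kurtosis. Fix $r>8$, $\beta\neq0$ and $\tau_0>0$, and put
$$\mathcal F_*=\{F\in\mathcal F_r(\beta,0):\ \mathrm E|\xi|^r<M,\ \tau(F)>\tau_0\}.$$
Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. The test $\phi^*$ rejects when
$$Z_n=\frac{-\operatorname{sgn}(\beta)\,V}{(\sum_kV_k^2)^{1/2}}>z_\alpha\qquad\text{or}\qquad T_4>n^{-3/4}\sqrt p,$$
with $0/0=0$. The second condition is a power enhancement term in the sense of [11]. The test uses no information about $F$ other than $\beta$.

**Theorem 3.3.** *Let $n\to\infty$, $p/n\to\infty$, $\delta_n\to0$ and $\delta_n(np)^{1/4}\to\infty$. For fixed $t>0$, set*
$$\Theta_n=\{\Sigma:\|\Sigma-I\|\le\delta_n,\ \|\Sigma-I\|_F^2\ge t\sqrt{p/n}\},\qquad\pi(F)=\Phi\Big(\frac{|\beta|t}{2\tau(F)}-z_\alpha\Big).$$

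*(i) The size of $\phi^*$ tends to $\alpha$ uniformly over $\mu$ and $\mathcal F_*$. For each $F\in\mathcal F_*$,*
$$\liminf_n\ \inf_{\mu,\,\Sigma\in\Theta_n}\mathrm E_{\mu,\Sigma,F}\,\phi^*\ge\pi(F).$$

*(ii) Let $\phi_n$ have asymptotic level $\alpha$ uniformly over $\mu$ and $\mathcal F_*$. For each $F\in\mathcal F_*$ with a Gaussian component,*
$$\limsup_n\ \inf_{\Sigma\in\Theta_n}\mathrm E_{0,\Sigma,F}\,\phi_n\le\pi(F).$$

*Proof.* (i) Let $V_k^0$ be $V_k$ computed from $\Xi$, and put $s_n=\tau(F)\sqrt{p/n}$. The $V_k^0$ are i.i.d. and centered. The four one-variable projections of (10) sum to $\iota$ plus a constant. Hoeffding's variance formula therefore gives $n\operatorname{Var}V_k^0=\tau^2(F)+O(1/n)$.

By (6) and the representation used for (12), $\sqrt nV_k^0$ is bounded in $L^{r/4}$, where $r/4>2$. Lyapunov's theorem and the weak law now give, along any sequence in $\mathcal F_*$,
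$$s_n^{-1}\sum_kV_k^0\Rightarrow N(0,1),\qquad s_n^{-2}\sum_k(V_k^0)^2\to1\quad\text{in probability}. \tag{16}$$
By (13), the condition on $T_4$ has null probability $O(n^{-1/4})$. This proves the claim about size.

Let $\Sigma\in\Theta_n$, and put $A_z=I+z(A-I)/\|A-I\|$ for $|z|\le1$. Computed from $A_z\Xi$, the variables $V-\mathrm EV$ and $V_k-\mathrm EV_k$ are $L^2$-valued polynomials in $z$ of degree at most four. By (12), their norms on $[-1,1]$ are $O(\sqrt{p/n})$ and $O(n^{-1/2})$. Lagrange interpolation gives Lipschitz constants of the same orders. Comparing $z=0$ with $z=\|A-I\|\le\delta_n$, we obtain
$$\Big\|V+\beta R-\sum_kV_k^0\Big\|_{L^2}\lesssim\delta_ns_n,\qquad\|V_k+\beta R_k-V_k^0\|_{L^2}\lesssim\delta_n/\sqrt n.$$
Since $\sum_kR_k^2\lesssim R$, (16) yields
$$Z_n=\frac{|\beta|R/s_n+N_n}{1+o_P(1)+O(\sqrt R/s_n)},\qquad N_n\Rightarrow N(0,1).$$
Recall that $s_n\to\infty$. If $R/s_n\to\ell<\infty$, then $Z_n\Rightarrow N(|\beta|\ell,1)$. If $R/s_n\to\infty$, then $Z_n\to\infty$ in probability.

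By passing to subsequences, it is enough to treat two cases. If $d_0^2\ge n^{-5/8}\sqrt p$, then (13) gives $T_4/d_0^2\to1$ in probability, and the power tends to 1. Otherwise $d_0^2=o(\sqrt{p/n})$, and Lemma 2.3(b) gives $R\ge(t/2-o(1))\sqrt{p/n}$. The limiting power is then at least $\pi(F)$.

(ii) Fix $c>t/4$ and put $\sigma^2=c(np)^{-1/2}$. Let $Q_n$ be the law of $\xi+\sigma g$. We tilt $Q_n$ to restore its kurtosis, using a standard semiparametric submodel [21, Ch. 25]. Take a bounded continuous function $w$ with $\operatorname{Cov}_F(w,\iota)>0$, and set
$$dQ_{n,\theta}=(1+\theta\sigma^2w_n)\,dQ_n,\qquad w_n=w-\int w\,dQ_n.$$

Excess kurtosis is a smooth function of the first four moments, and its gradient at $F$ consists of the coefficients of $\iota$. At $Q_n$ it equals $\beta/(1+\sigma^2)^2$. At $Q_{n,\theta}$ it is therefore
$$\beta+\sigma^2\{\theta\operatorname{Cov}_F(w,\iota)-2\beta+o(1)\},$$
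uniformly for bounded $\theta$. By the intermediate value theorem, it equals $\beta$ at some $\theta_n\to2\beta/\operatorname{Cov}_F(w,\iota)$.

Let $\lambda_n^{-1}$ be the standard deviation of $Q_{n,\theta_n}$, so that $\lambda_n=1+O(\sigma^2)$. The moments of the standardized law, up to order $r$, converge to those of $F$. That law thus lies in $\mathcal F_*$ for large $n$. Since $\mu$ is free, data $X=(x_1,\dots,x_n)$ with $X/\lambda_n\sim Q_{n,\theta_n}^{\otimes np}$ satisfy $H_0$.

For the alternative, take $W$ from Lemma 2.1 with $\delta=\delta_n/4$, and let $\Sigma=\lambda_n^2(I+W)^2$. We have $\sigma=o(\delta_n)$, so eventually $\|\Sigma-I\|\le\delta_n$. By (5),
$$\|\Sigma-I\|_F^2=(4c+o_P(1))\sqrt{p/n}.$$
Thus $\Sigma\in\Theta_n$ with probability tending to 1. Since $n\sigma^2=c\sqrt{n/p}\to0$, (3) shows that the mixture law of $X/\lambda_n$ is within $o(1)$ of $Q_n^{\otimes np}$.

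Under $Q_n^{\otimes np}$, the log likelihood ratio of $Q_{n,\theta_n}^{\otimes np}$ is a sum of $np$ i.i.d. terms $\log(1+\theta_n\sigma^2w_n)$. A Taylor expansion shows that it converges to $N(-v^2/2,v^2)$, where
$$v=2c|\beta|\,\frac{(\operatorname{Var}_Fw)^{1/2}}{\operatorname{Cov}_F(w,\iota)}.$$
The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting average power by $\Phi(v-z_\alpha)$. Now let $w\to\iota$ in $L^2(F)$ and $c\downarrow t/4$. ∎

## 4. Comparison with Invariant Tests

Call $\phi$ *invariant* if $\phi(OX)=\phi(X)$ for every orthogonal $p\times p$ matrix $O$. Every test based on sample covariance eigenvalues is invariant, including the corrected score test of [13]. The next result limits all such tests, even when $F$ and $\mu$ are known.

**Theorem 4.1.** *Let $F$ have a Gaussian component and a finite fourth moment. For each $\alpha\in(0,1)$ there is $c=c(\alpha,F,K)>0$ such that every invariant test satisfies, for all $n$ and $p$,*
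$$\mathrm E_{0,I,F}\,\phi+\sup_{\Sigma\in\Theta(cp/n)}\mathrm E_{0,\Sigma,F}(1-\phi)\ge1-\alpha.$$
*In the regime of Theorem 3.3, its minimum power over $\Theta_n$ exceeds its size by at most $o(1)$.*

*Proof.* An invariant test is a function of $X'X$, which equals $\Xi'\Sigma\Xi$ when $\mu=0$. Use the prior $\Sigma=I+W$ from Lemma 2.1.

For the first claim, take $\delta=\min(1/2,K-1)$ and $\sigma^2=c_1/n$. For small $c_1$, the right side of (4) is at most $\alpha/2$ and $3\sigma/\delta\le\alpha/4$. For small $c$, (5) then gives $\Sigma\in\Theta(cp/n)$ with probability at least $1-\alpha/2$.

For the second claim, take $\delta=\delta_n$ and $\sigma^2=2t(np)^{-1/2}$. Then $\mathrm P(\Sigma\in\Theta_n)\to1$, and the right side of (4) tends to 0. ∎

Every class in Theorem 3.2 contains a law with a Gaussian component. Invariant tests are therefore suboptimal whenever the rate there is $o(p/n)$. For $r\ge8$, $h=0$, $\beta\ne0$ and $p\ge n$, they lose a factor of order at least $\sqrt{p/n}$.

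The constants depend strongly on $F$. For Gaussian data, the standardized statistic of [6] has mean shift $nd^2/(2p)$. The shift in Theorem 3.3 is this quantity multiplied by $(|\beta|/\tau)\sqrt{p/n}$. Direct calculation gives $\tau^2/\beta^2=32/35$ for the uniform law, and $\tau^2/\beta^2=255$ for the Gamma law of shape 4 simulated in [13]. This suggests that the gain for the latter law appears only at very large $p/n$. Neither law has a Gaussian component, so Theorem 3.3(ii) and Theorem 4.1 do not cover them individually.

## 5. Conclusion

For model (1) with bounded spectral norm, we have matching upper and lower bounds for every moment order $r>2$ and every relation between $p$ and $n$. When $p\asymp n$, the fourth moment assumed in [13] can be lowered to $8/3$, and no further, without losing the Gaussian rate. When $p\gg n$ and enough moments are bounded, a known nonzero kurtosis improves the rate itself, but only for tests that are not orthogonally invariant.

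This improvement relies on independent coordinates under the null and on knowing $\beta$ to within $o(1/n)$. The thresholds in Theorems 3.1 and 3.2 depend on $r$ and $M$. We have not studied adaptation to these parameters, or the case of growing $K$.

## Appendix A. Derivations and Proofs

### A.1 Proof of Lemma 2.1

**A derivative bound.** Let $u:\mathbb R^{p\times n}\to[0,1]$ be smooth with bounded derivatives. Let $\Gamma$ be an array of polynomials of degree at most two. We claim that
$$|\mathrm E\langle\Gamma(\Xi),\nabla^ju(\Xi)\rangle|\le\sqrt{12}\,b^{-j}\{\mathrm E\|\Gamma(\Xi)\|_F^2\}^{1/2},\qquad j=1,2. \tag{17}$$

Write $\Xi=\Xi_0+bZ_0$, with $Z_0$ standard Gaussian, and condition on $\Xi_0$. Expand $u(\Xi_0+bZ_0)=\sum_qu_q$ into Hermite components in $Z_0$. The entries of $\nabla_{Z_0}^ju_q$ have Hermite degree $q-j$, and
$$\mathrm E\|\nabla_{Z_0}^ju_q\|_F^2=q(q-1)\cdots(q-j+1)\,\mathrm Eu_q^2.$$
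Only components with $q\le j+2$ contribute to (17). For these the factor is at most 12, and $\sum_q\mathrm Eu_q^2\le1$. The Cauchy–Schwarz inequality and averaging over $\Xi_0$ prove (17).

**The prior.** Let $B_s$ be a $p\times p$ matrix of independent Brownian motions, and let $W_s=(B_s+B_s')/\sqrt2$. Then
$$d\langle W_{kk'},W_{ll'}\rangle=(\delta_{kl}\delta_{k'l'}+\delta_{kl'}\delta_{k'l})\,ds. \tag{18}$$
Write $\mathcal L$ for the generator of $W_s$. Put
$$t_0=\sigma^2/p,\qquad T=t_0\wedge\inf\{s:\|W_s\|\ge\delta\},\qquad W=W_T.$$
The standard bound $\mathrm E\|B_{t_0}\|\le2\sqrt{pt_0}$ and Doob's inequality give $\mathrm P(T<t_0)\le3\sigma/\delta$. Also $\|W_{t_0}\|_F^2=2t_0\chi_N^2$, which proves (5). Below, $G=\Xi'\Xi$.

**Proof of (3).** It suffices to compare expectations of smooth compactly supported functions $\psi$ with values in $[0,1]$. Define
$$\psi_s(X)=\mathrm E\psi\big(X+\sqrt{p(t_0-s)}\,Z\big),\qquad\Psi(s,U)=\mathrm E\psi_s((I+U)\Xi).$$
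The heat equation and (18) give
$$(\partial_s+\mathcal L)\Psi=\tfrac12\mathrm E\langle\Gamma,(\nabla^2\psi_s)((I+U)\Xi)\rangle,\qquad\Gamma_{ki,lj}=\delta_{kl}(G-pI_n)_{ij}+\xi_{li}\xi_{kj}.$$
Moreover,
$$\mathrm E\|\Gamma\|_F^2\le2p\,\mathrm E\|G-pI_n\|_F^2+2\,\mathrm E\|\Xi\|_F^4\le4\mu_4n^2p^2.$$

For $\|U\|\le1/2$, express the Hessian through $u(\Xi)=\psi_s((I+U)\Xi)$. This multiplies $\Gamma$ on both sides by $(I+U)^{-1}\otimes I_n$, which increases its norm by a factor of at most four. By (17),
$$|(\partial_s+\mathcal L)\Psi|\le C_0\sqrt{\mu_4}\,b^{-2}np.$$
The derivatives of $\Psi$ that appear in Itô's formula are bounded. Hence
$$|\mathrm E\Psi(T,W_T)-\Psi(0,0)|\le C_0\sqrt{\mu_4}\,b^{-2}n\sigma^2.$$
Finally, $\Psi(0,0)=\mathrm E\psi(\Xi+\sigma Z)$, and $\mathrm E\Psi(T,W_T)$ is within $\mathrm P(T<t_0)$ of $\mathrm E\psi((I+W)\Xi)$. This proves (3).

**Proof of (4).** Let $f$ be smooth and compactly supported on the symmetric $n\times n$ matrices, with values in $[0,1]$. Extend it by $f(B)=f((B+B')/2)$, and denote its partial derivatives by subscripts. For $\Sigma=I+U$ with $\|U\|\le1/2$, put
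$$u(\Xi)=f(\Xi'\Sigma\Xi),\qquad\Psi(U)=\mathrm Eu(\Xi).$$
By (18) and symmetry,
$$\mathcal L\Psi=\mathrm E\sum_{i,i',j,j'}f_{ii',jj'}G_{i'j}G_{j'i}.$$
On the other hand,
$$\partial_{ki}u=2\sum_{i'}f_{ii'}(\Sigma\Xi)_{ki'},\qquad\partial_{ki}\partial_{lj}u=4\sum_{i',j'}f_{ii',jj'}(\Sigma\Xi)_{ki'}(\Sigma\Xi)_{lj'}+2f_{ij}\Sigma_{kl}.$$

Let $Y=\Sigma^{-1}\Xi$. Multiply the second identity by $Y_{kj}Y_{li}$ and sum over all indices. Its last term contributes $2\sum_{i,j}f_{ij}(\Xi'\Sigma^{-1}\Xi)_{ij}$, which equals $\langle\Sigma^{-1}Y,\nabla u\rangle$ by the first identity. Therefore
$$4\mathcal L\Psi=\mathrm E\sum_{k,l,i,j}Y_{kj}Y_{li}\,\partial_{ki}\partial_{lj}u-\mathrm E\langle\Sigma^{-1}Y,\nabla u\rangle.$$
The two coefficient arrays have norms at most $4\|\Xi\|_F^2$ and $4\|\Xi\|_F$. Since $b\le1$, (17) gives $|\mathcal L\Psi|\le C_0\sqrt{\mu_4}\,b^{-2}np$. The first two derivatives of $\Psi$ are bounded because $\mu_4<\infty$. Itô's formula up to time $T$ proves (4). ∎

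### A.2 Proofs of Lemmas 2.2 and 2.3

**Lemma 2.2.** By scaling, assume $\|B\|=1$ and $\mathrm E\zeta_1^8=1$. Let $y=B\zeta$, and let $y^{(l)}$ be obtained by setting $\zeta_l=0$. By (6), $\|y_k\|_{L^8}\le C$. Expanding the powers gives
$$\sum_k\{y_k^4-(y_k^{(l)})^4\}=4\zeta_lJ_l+O\Big(\sum_kB_{kl}^2\zeta_l^2(y_k^2+\zeta_l^2)\Big),$$
where
$$J_l=\sum_kB_{kl}(y_k^{(l)})^3=\sum_kB_{kl}y_k^3+O\Big(\sum_kB_{kl}^2|\zeta_l|(y_k^2+\zeta_l^2)\Big).$$
Both remainders are bounded in $L^2$, since $\sum_kB_{kl}^2\le1$. The variable $J_l$ is independent of $\zeta_l$, and
$$\sum_l\mathrm E\Big(\sum_kB_{kl}y_k^3\Big)^2\le\sum_k\mathrm Ey_k^6\le Cp.$$
The Efron–Stein inequality [4, Ch. 3] states that $\operatorname{Var}f\le\sum_l\mathrm E(f-f_l)^2$ whenever $f_l$ does not depend on $\zeta_l$. Applying it with $f=\sum_ky_k^4$ and $f_l=\sum_k(y_k^{(l)})^4$ proves the lemma. ∎

**Lemma 2.3.** Put $o_k=\sum_{l\ne k}A_{kl}^2$. Then
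$$2A_{kk}^2o_k\le R_k\le2\Sigma_{kk}o_k. \tag{19}$$

(a) Use $|\sqrt x-1|\le|x-1|$ on the eigenvalues of $\Sigma$, and then (19).

(b) Write $A=D+A^o$. Since $\Sigma=D^2+A^oD+AA^o$, we have $\|\Sigma^o\|_F^2\le4\|\Sigma\|\,\|A^o\|_F^2$. Together with (19), this proves the second assertion.

For the first, note that $\Sigma\preceq\sqrt KA$, so $A_{kk}\ge\Sigma_{kk}/\sqrt K$. If $\Sigma_{kk}\ge1/2$, then (19) gives $o_k\le2KR_k$. Otherwise $o_k\le1/2\le2(\Sigma_{kk}-1)^2$. Hence $\|A^o\|_F^2\le2KR+2d_0^2$, and $d^2=d_0^2+\|\Sigma^o\|_F^2\lesssim d_0^2+R$.

(c) Let $f(x)=\sqrt{\max(x,\theta)}$, which is $1/(2\sqrt\theta)$-Lipschitz. For symmetric matrices $B,C$ with eigenpairs $(b_i,u_i)$ and $(c_j,v_j)$,
$$\|f(B)-f(C)\|_F^2=\sum_{i,j}\{f(b_i)-f(c_j)\}^2\langle u_i,v_j\rangle^2.$$
It follows that $\|f(\Sigma)-f(\Sigma-\Sigma^o)\|_F\le\sqrt\theta\,d/2$. Also $|f(x)-\sqrt x|\le2\sqrt\theta\,|x-1|$ for $x\ge0$, so $\|f(\Sigma)-A\|_F\le2\sqrt\theta\,d$. Since $f(\Sigma-\Sigma^o)$ is diagonal, (c) follows. ∎

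### A.3 Derivations of (7)–(9)

Let $2<r\le4$ and $\omega=\sqrt p\,(np)^{2/r-1}$, so that $\rho=p/n+\omega^2$. Write
$$S_j=A(I+D_j+O_j)A,$$
with $D_j$ diagonal and $O_j$ off-diagonal. For a fixed symmetric matrix $B$,
$$\mathrm E\langle B,O_j\rangle^2\le2\|B\|_F^2/m,\qquad\mathrm E|\langle B,D_j\rangle|\lesssim\omega|\operatorname{diag}B|,\qquad\mathrm E|D_{j,ll}|\lesssim n^{2/r-1}. \tag{20}$$
The first bound holds because the entries of $O_j$ above the diagonal are uncorrelated, with variance $1/m$. The others follow from (6) with $s=r/2$, using $(\sum_l|B_{ll}|^s)^{1/s}\le p^{1/s-1/2}|\operatorname{diag}B|$.

**Calculation for $T_1$.** The map $\mathcal T(B)=(ABA)^o$ has norm at most $K$ for the Frobenius inner product, and $S_j^o=\Sigma^o+\mathcal TD_j+\mathcal TO_j$. Expand $T_1-\|\Sigma^o\|_F^2$.

By (20), the terms containing $\Sigma^o$ have $L^1$ norm $\lesssim d(\omega+n^{-1/2})$. Conditioning on the second group gives
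$$\mathrm E|\langle\mathcal TO_1,\mathcal TO_2\rangle|\lesssim p/n.$$
Each diagonal entry of $\mathcal T^*\mathcal TO_2$ has second moment $\lesssim1/n$, again by (20). Therefore
$$\mathrm E|\langle\mathcal TD_1,\mathcal TO_2\rangle|\lesssim\omega\sqrt{p/n}\le\rho,$$
and the same bound holds with the groups exchanged.

The remaining term is
$$\langle\mathcal TD_1,\mathcal TD_2\rangle=\sum_{l,l'}Q_{ll'}D_{1,ll}D_{2,l'l'},\qquad Q_{ll'}=\Sigma_{ll'}^2-\sum_kA_{kl}^2A_{kl'}^2.$$
Here $Q_{ll}=R_l$, so $\sum_{l,l'}|Q_{ll'}|\le\|\Sigma^o\|_F^2+2R\lesssim d^2$. By independence and (20), this term has $L^1$ norm $\lesssim n^{4/r-2}d^2$. This proves (7).

**Calculation for $T_2$.** Let $\lambda a+N_j$ be the average over group $j$ of the vectors $(a_k|\zeta_{ki}|)_k$, and write $u_j=\lambda a+N_j+e_j$. The coordinates of $N_j$ are independent and centered, with variances at most $K/m$. Since
$$\big||y_{ki}|-a_k|\zeta_{ki}|\big|\le|(A^o\zeta_i)_k|,$$
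we have $\mathrm E|e_j|^2\le\|A^o\|_F^2$. Expanding $T_2$ and using independence of the groups,
$$\mathrm E\big|T_2-\lambda^2|\Pi a|^2\big|\lesssim\frac{\sqrt p}n+\big(|\Pi a|+\|A^o\|_F\big)\big(n^{-1/2}+\|A^o\|_F\big).$$
Both $|\Pi a|$ and $\|A^o\|_F$ are at most $d$ by Lemma 2.3(a). This proves (8).

**Calculation for $T_3$.** We have $\operatorname{tr}S_1-\operatorname{tr}\Sigma=\langle\Sigma,D_1+O_1\rangle$ and $\|\Sigma\|_F\le K\sqrt p$. Thus (9) follows from (20). ∎

## References

1. Z. Bai, D. Jiang, J.-F. Yao, S. Zheng. Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.* 37 (2009).
2. Z. Bai, J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32 (2004).
3. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).
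4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
5. C. Butucea, R. Zgheib. Sharp minimax tests for large covariance matrices and adaptation. arXiv:1409.1429.
6. T. T. Cai, Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19 (2013).
7. H. Chen, G. Pan, C. Wang. Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.
8. S. X. Chen, L.-X. Zhang, P.-S. Zhong. Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* 105 (2010).
9. P. Comon. Independent component analysis, a new concept? *Signal Processing* 36 (1994).
10. L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44 (2016).
11. J. Fan, Y. Liao, J. Yao. Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83 (2015).
12. P. R. Hansen, W. Ploberger, C. Tong. Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
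13. D. Jiang. Tests for large dimensional covariance structure based on Rao's score test. arXiv:1510.03098.
14. J. H. Jung, H. W. Chung, J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331.
15. O. Ledoit, M. Wolf. Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* 30 (2002).
16. M. Liu, S. Wang, M. E. Lopes. A goodness-of-fit test for independent component models in high dimensions. arXiv:2605.20099.
17. H. Nagao. On some test criteria for covariance matrix. *Ann. Statist.* 1 (1973).
18. A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46 (2018).
19. J. Qiu, Z. Li, J. Yao. Asymptotic normality for eigenvalue statistics of a general sample covariance matrix when $p/n\to\infty$ and applications. arXiv:2109.06701.
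20. R. J. Serfling. *Approximation Theorems of Mathematical Statistics.* Wiley, 1980.
21. A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
22. Y. Yin. Liberating dimension and spectral norm: A universal approach to spectral properties of sample covariance matrices. arXiv:2401.01012.
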